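# Sharp convergence rates of a modified scaled conjugate gradient method for Polyak–Łojasiewicz functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled conjugate gradient method of Babaie-Kafaki and Ghanbari, which shifts the secant equation by $C\|g_k\|^r$, is studied for functions that satisfy the Polyak–Łojasiewicz inequality and have Lipschitz gradient and Hessian. It is proved that the sufficient descent property, known for uniformly convex functions, extends to this class under the Wolfe conditions if and only if $r\le1$, while linear convergence is guaranteed if and only if $r<1$. For $r\ge1$, the worst-case gradient norm has exact order $k^{-2/(4r-3)}$. Under the strong Wolfe conditions, convergence is linear for $r\le1$, and the exact order for $r>1$ is $k^{-1/(r-1)}$. The examples attaining these orders may have unbounded level sets, but the thresholds in $r$ are the same when the level set is required to be bounded.

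## 1 Introduction

Scaled conjugate gradient (CG) methods minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ using curvature information from the latest step only. They generate points

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad k=0,1,\ldots, \tag{1.1}$$

where, with $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $0<\delta<\sigma<1$, the steplength $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k. \tag{1.2}$$

The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k$.

Building on Shanno's memoryless BFGS method [14], Andrei [1] introduced the SCALCG algorithm. To treat nonconvex functions, Babaie-Kafaki and Ghanbari [2] combined it with the secant equation of Li and Fukushima [10]. Under (1.2), that equation replaces $y_k=g_{k+1}-g_k$ by

$$w_k=y_k+C\|g_k\|^rs_k,\qquad C>0,\ r>0. \tag{1.3}$$

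The resulting directions are $d_0=-g_0$ and $d_{k+1}=-Q_{k+1}g_{k+1}$, where

$$Q_{k+1}=\theta_{k+1}\Big(I-\frac{s_kw_k^T}{s_k^Tw_k}\Big)\Big(I-\frac{w_ks_k^T}{s_k^Tw_k}\Big)+\frac{s_ks_k^T}{s_k^Tw_k},\qquad \theta_{k+1}=\frac{s_k^Ts_k}{s_k^Tw_k}. \tag{1.4}$$

As in [2], this method is called M1.

Two results are proved in [2], for a Lipschitz gradient and a bounded level set. First, $\liminf\|g_k\|=0$ whenever the sufficient descent condition

$$g_k^Td_k\le-\tau\|g_k\|^2,\quad k=0,1,\ldots, \tag{1.5}$$

holds for some $\tau>0$. Second, (1.5) holds if $f$ is uniformly convex. Neither result depends on $r$. The range $r\ge1$ is singled out there for its theoretical properties, and the experiments follow Zhou and Zhang [15] in taking $r=3$ when $\|g_k\|<1$. No rate is given, and the study of superlinear convergence is proposed.

A standard nonconvex substitute for uniform convexity is the Polyak–Łojasiewicz (PL) inequality [9, 11]. It allows curved valleys of minimizers, and it makes steepest descent with arbitrary Wolfe steps converge linearly. Rebjock and Boumal [13] described the geometry of $C^2$ functions satisfying it and showed that several regularized Newton-type methods retain fast local convergence. For CG methods, Das Gupta et al. [6] obtained worst-case rates on uniformly convex functions, and Chan-Renous-Legoubin and Royer [4] bounded the nonconvex complexity of a restarted scheme. The counterexamples of Powell [12], Dai [5] and Diao [7] concern methods without the shift (1.3). None of these works gives the rate of M1 under the PL inequality.

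Here we determine that rate for PL functions with Lipschitz gradient and Hessian. Define

$$\nu=\begin{cases}0,& r<1,\\ 2r-\frac32,& r\ge1,\end{cases}\quad\text{(Wolfe)},\qquad\quad \nu=\max\{r-1,0\}\quad\text{(strong Wolfe)}. \tag{1.6}$$

We show that M1 converges R-linearly if $\nu=0$ and that $\|g_k\|=O(k^{-1/\nu})$ otherwise. In the second case we construct a single function, possibly with an unbounded level set, and a single run with $\|g_k\|$ of exact order $k^{-1/\nu}$. Thus, under the Wolfe conditions, the worst case jumps from a linear rate to $k^{-2}$ at $r=1$, although (1.5) still holds there. For $r=3$ it is $k^{-2/9}$.

All statements concern M1 as analyzed in [2], without the restart safeguard of its implementation, and the worst case is taken over all admissible steplengths. Section 2 proves the descent estimate and the upper bounds. Section 3 contains the matching examples and a further $C^\infty$ example with a bounded level set. Section 4 concludes.

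## 2 Descent and convergence under the Polyak–Łojasiewicz inequality

Let $\mathcal L=\{x\mid f(x)\le f(x_0)\}$. This set need not be bounded.

**Assumption B1:** On an open convex set $\mathcal N\supset\mathcal L$, $f$ is twice differentiable, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is Lipschitz with constant $M$.

**Assumption B2:** The value $f^*=\inf f$ is finite and, for some $m>0$,

$$\|\nabla f(x)\|^2\ge2m(f(x)-f^*),\quad\forall x\in\mathcal L. \tag{2.1}$$

We consider runs that do not terminate. In this section, $a\lesssim b$ means $a\le Kb$ with $K$ depending only on $L,M,m,f_0-f^*,C,r,\delta,\sigma$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Put

$$G_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad e_k=s_k/\ell_k,\quad c_k=-g_k^Te_k,\quad q_k=g_{k+1}^Te_k.$$

Then (1.2) reads $f_k-f_{k+1}\ge\delta\ell_kc_k$ and $q_k\ge-\sigma c_k$. It follows that

$$S_k:=e_k^Tw_k=q_k+c_k+CG_k^r\ell_k\ge(1-\sigma)c_k+CG_k^r\ell_k,\qquad |q_k|\le\frac{S_k}{1-\sigma}. \tag{2.2}$$

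We begin with a factorization of $Q_{k+1}$, which takes the place of the eigenvalue analysis in [2].

**Lemma 2.1.** *Let $p_k=(y_k-(e_k^Ty_k)e_k)/S_k$ and $h_k=g_{k+1}-q_kp_k$. Then $\theta_{k+1}=\ell_k/S_k$,*

$$d_{k+1}=-\theta_{k+1}\big(h_k-(p_k^Th_k)e_k\big),\qquad -g_{k+1}^Td_{k+1}=\theta_{k+1}\|h_k\|^2, \tag{2.3}$$

*and*

$$\|h_k\|\ge\frac{G_{k+1}}{1+\|p_k\|},\qquad c_{k+1}\ge\frac{\|h_k\|}{1+\|p_k\|},\qquad \|e_{k+1}-(e_k^Te_{k+1})e_k\|\le\frac{c_{k+1}}{\|h_k\|}. \tag{2.4}$$

*Proof.* Let $T=I-e_kp_k^T$. Since $p_k\perp e_k$, we have $Te_k=e_k$ and $T^{-1}=I+e_kp_k^T$. As $w_k=S_k(e_k+p_k)$, formula (1.4) becomes

$$Q_{k+1}=\theta_{k+1}\big[(T-e_ke_k^T)(T-e_ke_k^T)^T+e_ke_k^T\big]=\theta_{k+1}TT^T.$$

Now $h_k=T^Tg_{k+1}$ gives (2.3) and $c_{k+1}=\|h_k\|^2/\|Th_k\|$. The first two inequalities in (2.4) follow from $\|T^{\pm1}\|\le1+\|p_k\|$. The vectors $Th_k$ and $h_k$ have the same component orthogonal to $e_k$. So the left side of the third inequality is at most $\|h_k\|/\|Th_k\|=c_{k+1}/\|h_k\|$. ∎

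The next facts are known (see [9, 13]). A proof is included because our assumptions hold only around $\mathcal L$.

**Lemma 2.2.** *Under Assumptions B1 and B2, every $x\in\mathcal L$ satisfies $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ and lies within distance $\|\nabla f(x)\|/m$ of a minimizer. The Hessian $\bar H$ at any minimizer satisfies*

$$\|\bar He\|^2/L\le e^T\bar He\le\|\bar He\|^2/m,\quad\forall e\in\mathbb R^n. \tag{2.5}$$

*Proof.* For $t\le1/L$, we have $f(x-t\nabla f(x))\le f(x)-t\|\nabla f(x)\|^2/2$ as long as the segment stays in $\mathcal N$. Since $\mathcal L$ is closed and $\mathcal N$ is open, the segment stays in $\mathcal L$ up to $t=1/L$. This gives the first claim.

The flow $\dot x=-\nabla f(x)$ stays in $\mathcal L$, and (2.1) gives $\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{m/2}\,\|\dot x\|$. Its length is therefore at most $\sqrt{2(f(x)-f^*)/m}\le\|\nabla f(x)\|/m$. Its limit is stationary, and is a minimizer by (2.1).

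Finally, minimizers are interior points of $\mathcal L$. Expanding (2.1) to second order at one of them gives $\bar H^2\succeq m\bar H$. Together with $0\preceq\bar H\preceq LI$, this is (2.5). ∎

In particular,

$$G_k\asymp\sqrt{f_k-f^*},\qquad G_{k+1}\lesssim G_k\lesssim1,\qquad\|y_k\|\lesssim G_k. \tag{2.6}$$

We call step $k$ *short* if $\ell_k\le\sqrt{G_k}$. The following lemma says that $f$ is almost convex along a short step. Let

$$b_k=\|\nabla^2f(x_k)e_k\|+\sqrt{G_k}.$$

**Lemma 2.3.** *Suppose that Assumptions B1 and B2 and conditions (1.2) hold. Every short step satisfies*

$$\|y_k\|\lesssim\ell_kb_k,\qquad c_k/\ell_k\lesssim b_k^2\lesssim c_k/\ell_k+G_k, \tag{2.7}$$

*and every step satisfies*

$$\|y_k\|^2\lesssim\ell_kc_k+G_k\ell_k^2,\qquad |q_k|\lesssim G_k(\ell_k+G_k/\ell_k). \tag{2.8}$$

*Proof.* Consider a short step. The first bound in (2.7) follows from $\|y_k\|\le\ell_k\|\nabla^2f(x_k)e_k\|+M\ell_k^2/2$.

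Let $x(t)=x_k+te_k$ and $\phi(t)=f(x(t))$ for $0\le t\le\ell_k$. We claim that, for some constants $K_1,K_2>0$,

$$b_k^2/K_1-K_2G_k\le\phi''(t)\le K_1b_k^2. \tag{2.9}$$

Linear interpolation gives $\|\nabla f(x(t))\|\le\max\{G_k,G_{k+1}\}+M\ell_k^2/8\lesssim G_k$, so $\phi(t)-f^*\lesssim G_k^{3/2}$. Hence the segment lies in $\mathcal L$ when $G_k$ is below a suitable positive constant. Above that constant, $b_k\asymp G_k\asymp1$ and (2.9) follows from $|\phi''|\le L$.

Below it, Lemma 2.2 provides a minimizer whose Hessian $\bar H$ satisfies $\|\nabla^2f(x(t))-\bar H\|\lesssim G_k$. Then $\|\nabla^2f(x_k)-\bar H\|\lesssim\sqrt{G_k}$, and so $\|\bar He_k\|^2+G_k\asymp b_k^2$. Since $|\phi''(t)-e_k^T\bar He_k|\lesssim G_k$, claim (2.9) follows from (2.5).

The Wolfe conditions give

$$(1-\sigma)c_k\le\int_0^{\ell_k}\phi''(t)\,dt,\qquad \int_0^{\ell_k}(\ell_k-t)\phi''(t)\,dt=f_{k+1}-f_k+\ell_kc_k\le\ell_kc_k.$$

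Inserting (2.9) completes the proof of (2.7).

The first bound in (2.8) follows from (2.7) for short steps, and from $\|y_k\|^2\lesssim G_k^2\le G_k\ell_k^2$ for the others. For the second, take a minimizer $\bar x$ with $\|x_{k+1}-\bar x\|\lesssim G_k$, and let $\bar H$ be its Hessian. Then

$$\|g_{k+1}-\bar H(x_{k+1}-\bar x)\|\lesssim G_k^2,\qquad\|y_k-\ell_k\bar He_k\|\lesssim\ell_k(\ell_k+G_k).$$

Thus $|q_k|\lesssim G_k\|\bar He_k\|+G_k^2\lesssim G_k(G_k/\ell_k+\ell_k+G_k)$. The last term is absorbed because $G_k\lesssim\sqrt{G_k}\le\ell_k+G_k/\ell_k$. ∎

We can now extend the descent result of [2].

**Theorem 2.1.** *Suppose that Assumptions B1 and B2 hold. Under the Wolfe conditions, the directions of M1 satisfy*

$$-g_k^Td_k\gtrsim\|g_k\|^{\max\{2,\,r+1\}},\quad\forall k\ge0.$$

*In particular, (1.5) holds if $r\le1$.*

*Proof.* The case $k=0$ is immediate. By Lemma 2.1, (2.2) and (2.8),

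$$\frac{G_{k+1}^2}{-g_{k+1}^Td_{k+1}}\le\frac{S_k}{\ell_k}(1+\|p_k\|)^2\le\frac{2S_k}{\ell_k}+\frac{2\|y_k\|^2}{\ell_kS_k}\lesssim1+G_k^{1-r},$$

where we used $S_k/\ell_k\le L+CG_k^r$. By (2.6), the right side is $\lesssim1$ for $r\le1$, and is $\lesssim G_{k+1}^{1-r}$ for $r>1$. ∎

A single step may make very little progress, so the rate is obtained by adding estimates for consecutive steps.

**Theorem 2.2.** *Suppose that Assumptions B1 and B2 hold. Consider M1 under the Wolfe or the strong Wolfe conditions, with the corresponding $\nu$ in (1.6). If $\nu=0$, then $\|g_k\|\to0$ R-linearly. If $\nu>0$, then $\|g_k\|\lesssim(k+1)^{-1/\nu}$.*

*Proof.* Let $0<\varepsilon\le\sqrt{f_0-f^*}$, and let $J$ be a finite set of consecutive indices with $\varepsilon/2<\sqrt{f_k-f^*}\le\varepsilon$. Then $G_k\asymp\varepsilon$ on $J$. Define

$$A_k=\min\{1,c_k/\varepsilon^{3/2}\},\qquad D_k=\ell_kc_k/\varepsilon^2.$$

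By (1.2), $\sum_{k\in J}D_k\le1/\delta$. We show that, for some constant $K$ and whenever $k,k+1\in J$,

$$A_k\le\tfrac12A_{k+1}+K(D_k+D_{k+1}), \tag{2.10}$$

$$A_k+A_{k+1}+D_k+D_{k+1}\gtrsim\varepsilon^\nu. \tag{2.11}$$

Both hold if $D_k+D_{k+1}\gtrsim1$. Note also that $\min\{1,\varepsilon^{r-1}\}\gtrsim\varepsilon^\nu$ in every case of (1.6).

By (2.2), $|q_k|\|p_k\|\le\|y_k\|/(1-\sigma)$. Hence (2.8) allows us to fix a constant $\eta>0$ with the following property: if $\ell_k<\eta\sqrt\varepsilon$ and $D_k\le\eta^2$, then step $k$ is short and

$$\|h_k\|\ge G_{k+1}/2. \tag{2.12}$$

We may assume that $D_k\le\eta^2$. There are three cases.

*Case 1: $\ell_k\ge\eta\sqrt\varepsilon$.* Here $D_k\ge\eta A_k$, which gives (2.10). Moreover, $\|p_k\|\lesssim\varepsilon/S_k\lesssim\varepsilon^{1/2-r}$, so (2.4) yields

$$A_{k+1}\gtrsim\min\{1,\varepsilon^{2r-3/2}\}. \tag{2.13}$$

This proves (2.11) for the Wolfe conditions with $r\ge1$.

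If (2.12) holds, then (2.4) gives $A_{k+1}\gtrsim\min\{1,\varepsilon^{r-1}\}$, which proves (2.11) in all cases. If (2.12) fails, then $|q_k|\|p_k\|>G_{k+1}/2$, and hence

$$|q_k|\gtrsim S_k\gtrsim\varepsilon^r\ell_k.$$

Under the strong Wolfe conditions, $c_k\ge|q_k|$, so $A_k\gtrsim\min\{1,\varepsilon^{r-1}\}$. Under the Wolfe conditions with $r<1$, we compare with the bound $|q_k|\lesssim\varepsilon\ell_k$ from (2.8). This forces $\varepsilon\gtrsim1$, and then (2.13) gives $A_{k+1}\gtrsim1$. Thus (2.11) holds.

In the other two cases $\ell_k<\eta\sqrt\varepsilon$. From (2.2), (2.4), (2.7) and (2.12), we then have

$$c_{k+1}\gtrsim\varepsilon\min\Big\{1,\frac{c_k/\ell_k+\varepsilon^r}{b_k}\Big\}. \tag{2.14}$$

*Case 2: $\ell_k<\eta\sqrt\varepsilon$ and $c_k/\ell_k\le\varepsilon$.* By (2.7), $b_k\lesssim\sqrt\varepsilon$. So (2.14) implies both

$$A_{k+1}\gtrsim\min\{1,\varepsilon^{r-1}\}\qquad\text{and}\qquad A_{k+1}\gtrsim c_k/(\varepsilon\ell_k).$$

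The first bound proves (2.11). The second gives $A_k^2\le D_kc_k/(\varepsilon\ell_k)\lesssim D_kA_{k+1}$, and (2.10) follows from the arithmetic-geometric mean inequality.

*Case 3: $\ell_k<\eta\sqrt\varepsilon$ and $c_k/\ell_k>\varepsilon$.* Now $b_k^2\lesssim c_k/\ell_k$ and $b_k\lesssim1$, so (2.14) gives $c_{k+1}\gtrsim\varepsilon b_k\gtrsim\varepsilon^{3/2}$. By (2.12) and the last inequality in (2.4),

$$b_{k+1}\le b_k+M\ell_k+Lc_{k+1}/\|h_k\|+\sqrt{G_{k+1}}\lesssim c_{k+1}/\varepsilon.$$

If step $k+1$ is short, (2.7) gives $\ell_{k+1}c_{k+1}\gtrsim c_{k+1}^2/b_{k+1}^2\gtrsim\varepsilon^2$. If it is not, then $\ell_{k+1}c_{k+1}\gtrsim\sqrt\varepsilon\,c_{k+1}\gtrsim\varepsilon^2$. Either way $D_{k+1}\gtrsim1$, and (2.10) and (2.11) hold.

Summing (2.10) and using $A_k\le1$, we get $\sum_{k\in J}A_k\le2+4K/\delta$. Summing (2.11) then gives $|J|\lesssim\varepsilon^{-\nu}$.

Apply this bound with $\varepsilon_j=2^{-j}\sqrt{f_0-f^*}$, $j\ge0$. If $\nu=0$, each range $(\varepsilon_j/2,\varepsilon_j]$ contains a bounded number of the values $\sqrt{f_k-f^*}$, so convergence is R-linear. If $\nu>0$ and $\sqrt{f_k-f^*}$ lies in the $j$th range, then

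$$k+1\lesssim\sum_{i\le j}\varepsilon_i^{-\nu}\lesssim\varepsilon_j^{-\nu}\asymp G_k^{-\nu}.\qquad∎$$

## 3 Examples of slow convergence

Throughout this section, $C>0$ and $0<\delta<\sigma<1$ are arbitrary. Implied constants may depend on the example, and $a\sim b$ means $a/b\to1$.

The iterates and gradients of each example lie in a plane. If $e_k^\perp$ is a unit normal to $e_k$ in that plane, then (2.3) becomes

$$d_{k+1}=\theta_{k+1}\big((\lambda z-q_k)e_k-ze_k^\perp\big),\qquad\lambda=\frac{y_k^Te_k^\perp}{S_k},\qquad z=g_{k+1}^Te_k^\perp-\lambda q_k, \tag{3.1}$$

with $\|h_k\|^2=z^2+q_k^2$. The following lemma lets us meet the initial condition $d_0=-g_0$ without creating stationary points.

**Lemma 3.1.** *Let $e,e^\perp$ be orthonormal, and let $x_1=x_0+\ell e$ with $\ell>0$. Suppose that $\nabla f(x_0)^Te<0$ and $\nabla f(x_1)=qe+\gamma e^\perp$ with $q\ge0$. Let $\lambda>0$ satisfy*

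$$z:=\gamma-\lambda q>0,\qquad f(x_0)-f(x_1)\ge\delta\ell z/\lambda.$$

*Then there is a $C^\infty$ diffeomorphism $\Phi$ that fixes $x_0$, maps $[x_0,x_1]$ onto itself and is the identity outside an arbitrarily small ball about $x_0$, with the following property. For $f\circ\Phi$, the step from $x_0$ to $x_1$ is a Wolfe step along $-g_0$ (a strong Wolfe step if $q=0$), and $d_1$ is a positive multiple of $(\lambda z-q)e-ze^\perp$.*

*Proof.* Let $c>0$ solve $c+Cc^r\ell=z/\lambda$. Put $g=\nabla f(x_0)$ and $b=(g+ce)/(-g^Te)$. Then $1+b^Te>0$, so $I+eb^T=\exp(ea^T)$ for a suitable multiple $a$ of $b$.

Let $\Phi$ be the time-one map of the vector field $(a^T(x-x_0))e$ multiplied by a smooth cutoff that equals one near $x_0$. It preserves lines parallel to $e$, and

$$\nabla(f\circ\Phi)(x_0)=(I+be^T)g=-ce.$$

Conditions (1.2) follow from $c\le z/\lambda$ and $q\ge0$. Finally, $S_0=q+z/\lambda=\gamma/\lambda$ and $y_0^Te^\perp=\gamma$, so (3.1) gives the stated direction. ∎

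Composition with $\Phi$ preserves Assumptions B1 and B2, with other constants, and preserves boundedness of the level set.

To obtain bounded level sets, fix a convex $C^\infty$ function $\Xi$ that vanishes on $(-\infty,0]$ and grows superlinearly at $+\infty$. Set

$$E(u,v)=v+\Xi(|u|-2)+\Xi(-v-2). \tag{3.2}$$

This function is smooth, convex and coercive, and it equals $v$ when $|u|\le2$ and $v\ge-2$. Its minimum is at most $-2$. So $\|\nabla E\|$ is bounded away from zero on the compact set $\{|E|\le1\}$.

In the first example we prescribe the iterates and then interpolate a function, a technique used in [3, 5, 12]. The minimizers wind around a nearly straight path, and M1 follows this path with steps of length about $\sqrt{G_k}$.

**Theorem 3.1.** *Let $n\ge2$. Consider either the Wolfe conditions with $r\ge1$ or the strong Wolfe conditions with $r>1$. Let $\nu$ be given by (1.6), and let $\beta\ge1/\nu$. There are a function satisfying Assumptions B1 and B2 on all of $\mathbb R^n$ and a run of M1 with admissible steps such that*

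$$\|g_k\|\asymp(k+1)^{-\beta}.$$

*If $\beta>2$, the function can instead be chosen to satisfy B1 and B2 with $\mathcal L$ bounded. Moreover:*

*(i) in the Wolfe case, $-g_k^Td_k\sim C\|g_k\|^{r+1}$;*

*(ii) in the strong Wolfe case, $g_{k+1}^Ts_k=0$ for all $k$, condition (1.5) holds, and, if $n\ge3$, each $x_{k+1}$ is the first local minimizer of $f$ on its search ray.*

*Proof.* Let $\iota=1$ in the Wolfe case and $\iota=0$ in the strong Wolfe case. We number the iterates from a sufficiently large index $k_0$ and relabel them at the end.

*The iterates.* Let $\Gamma_k=Bk^{-\beta}$, where $B>0$ is fixed below. Define

$$\vartheta_k=\arctan\big(\tfrac C2\Gamma_k^{r-1/2}\big),\qquad\omega_k=\vartheta_{k-1}+\vartheta_k,\qquad\lambda_k=\cot\omega_{k+1}+\iota,$$

$$\xi_k=\arctan\frac{\iota}{1+\lambda_{k-1}},\qquad\psi_k=\vartheta_{k-1}-\xi_k.$$

Thus $\omega_k\sim C\Gamma_k^{r-1/2}$. In the plane, put

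$$e_k=(\cos\vartheta_k,(-1)^{k+1}\sin\vartheta_k),\qquad e_k^\perp=(-\sin\vartheta_k,(-1)^{k+1}\cos\vartheta_k),$$

$$g_k=\Gamma_k(-\tan\psi_k,(-1)^k).$$

Then $G_k=\Gamma_k/\cos\psi_k\sim\Gamma_k$, and the addition formulas give

$$q_k=G_{k+1}\sin\xi_{k+1},\qquad c_k=G_k\sin(\omega_k-\xi_k),\qquad g_{k+1}^Te_k^\perp=G_{k+1}\cos\xi_{k+1},$$

$$y_k^Te_k^\perp\sim2\Gamma_k,\qquad e_{k+1}=\cos\omega_{k+1}\,e_k-\sin\omega_{k+1}\,e_k^\perp.$$

If $\iota=0$, then $q_k=0$ and $c_k\sim\Gamma_k\omega_k$. If $\iota=1$, then $\cot\xi_k-\cot\omega_k=2$, that is, $\sin(\omega_k-\xi_k)=2\sin\omega_k\sin\xi_k$. Hence $q_k\sim\Gamma_k\omega_k$ and $c_k\sim2\Gamma_k\omega_k^2$. In both cases $q_k+c_k\sim\Gamma_k\omega_k$. We can therefore define positive lengths by

$$\ell_k=\frac{y_k^Te_k^\perp/\lambda_k-q_k-c_k}{CG_k^r}\sim\sqrt{\Gamma_k}. \tag{3.3}$$

With $s_k=\ell_ke_k$, this choice makes $\lambda=\lambda_k$ in (3.1). The corresponding $z$ equals $G_{k+1}$ if $\iota=0$ and $q_k$ if $\iota=1$. So $z>0$ and $q_k=\iota z$. Consequently, (3.1) is a positive multiple of $\cot\omega_{k+1}\,e_k-e_k^\perp$, and hence of $e_{k+1}$, as required.

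We have $\ell_kc_k\sim C\Gamma_k^{2+\nu}$ if $\iota=0$, and $\ell_kc_k\sim2C^2\Gamma_k^{2+\nu}$ if $\iota=1$. Also, $\Gamma_k^\nu\le B^\nu/k$ and $\Gamma_k-\Gamma_{k+1}\sim\beta\Gamma_k/k$. Fix $B$ so small that, for all large $k$,

$$\Gamma_k(\Gamma_k-\Gamma_{k+1})\ge2\ell_kc_k. \tag{3.4}$$

The quantity $\ell_k\sin\vartheta_k$ is positive, tends to zero, and is obtained from $k$ by finitely many arithmetic operations and real powers. By Hardy's theorem that every logarithmico-exponential function is ultimately monotone [8], it is ultimately decreasing. Define $x_k=(u_k,v_k)$ by

$$u_{k_0}=0,\qquad u_{k+1}=u_k+\ell_k\cos\vartheta_k,\qquad v_k=\sum_{j\ge k}(-1)^j\ell_j\sin\vartheta_j,$$

for $k\ge k_0-1$. Then $x_{k+1}-x_k=s_k$. Since $r\ge1$, the alternating series estimate gives $|v_k|\le\ell_k\omega_k=O(\Gamma_k)$.

*The function.* Let $V$ be the piecewise linear function with $V(u_k)=v_k$, and put

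$$\rho_k(u)=\Gamma_k+\Gamma_k^{-1}g_k^T\big((u,V(u))-x_k\big)+\frac{\omega_k}{4\ell_k}(u-u_k)^2.$$

Fix a smooth nondecreasing $\zeta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $I_k=[u_k,u_{k+1}]$, define

$$\zeta_k(u)=\zeta\Big(\frac{u-u_k}{u_{k+1}-u_k}\Big),\qquad\rho=(1-\zeta_k)\rho_k+\zeta_k\rho_{k+1},\qquad\varphi=(-1)^k\exp(\mathrm i\pi\zeta_k)\,\rho-V,$$

where $\mathrm i$ is the imaginary unit. On both sides of $u_k$ and close to it, $V$ cancels and

$$\varphi(u)=(-1)^k\Big(\Gamma_k-(u-u_k)\tan\psi_k+\frac{\omega_k}{4\ell_k}(u-u_k)^2\Big)-v_k. \tag{3.5}$$

So $\varphi$ is smooth. On $I_k$, the functions $V,\rho_k,\rho_{k+1}$ are polynomials of degree at most two and of size $O(\Gamma_k)=O(\ell_k^2)$. Therefore $\varphi^{(j)}=O(\ell_k^{2-j})$ there, for $0\le j\le3$.

Let $\chi_k$ equal $\zeta_{k-1}$ on $I_{k-1}$, $1-\zeta_k$ on $I_k$, and zero elsewhere. Let $\chi$ be a smooth function of compact support on $\mathbb R^2$ that equals one near the origin. On $\mathbb R^3$, set

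$$\Psi(u,v,t)=\sum_{k\ge k_0}\varphi(u)\chi_k(u)\chi(v/\ell_k,t/\ell_k),\qquad P=v+\mathrm it+\Psi,\qquad f=\tfrac12|P|^2. \tag{3.6}$$

We place the iterates in the plane $t=0$. Near the polygonal path through them, $\Psi=\varphi(u)$. Thus $f=\rho^2/2$ on the path, and (3.5) gives $f(x_k)=\Gamma_k^2/2$ and $\nabla f(x_k)=g_k$. By (3.4), $f_k-f_{k+1}\ge\ell_kc_k$. Since $q_k\ge0$, with equality for $\iota=0$, the required line search conditions hold.

*The assumptions.* At most two terms of $\Psi$ are nonzero at any point. On the support of the $k$th term,

$$|P|=O(\ell_k),\qquad\|D^j\Psi\|=O(\ell_k^{2-j}),\quad0\le j\le3.$$

The product rule shows that the second and third derivatives of $f$ are bounded.

If $\sum\ell_k=\infty$, the sum in (3.6) is locally finite. Otherwise the supports accumulate at one point. As that point is approached, $\Psi$, $\nabla\Psi$ and $|P|\,\|\nabla^2\Psi\|$ tend to zero, so $f$ is $C^2$ there. In both cases the Hessian is bounded and Lipschitz.

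For large $k_0$ we have $\|\nabla\Psi\|\le1/2$. The $v$ and $t$ derivatives of $f$ then give $\|\nabla f\|\ge|P|/2$. Since $f^*=0$, inequality (2.1) holds everywhere.

If $\beta>2$, then $\sum\ell_k<\infty$, and $\Psi$ is supported in the unit ball for large $k_0$. Replace the term $v$ of $P$ by $E(u,v)$. Nothing changes near the support of $\Psi$, and away from it $f=(E^2+t^2)/2$. The properties of (3.2) show that $\{f\le1/2\}$ is bounded and that (2.1) holds on it. This set contains $\mathcal L$, and B1 holds on a large ball.

For $n=2$, use $\frac12(\operatorname{Re}P(u,v,0))^2$. It has the same values and gradients at the iterates and satisfies the same estimates. For $n>3$, add half the sum of the squares of the other coordinates.

*The first step.* At $k=k_0$, the number $z/\lambda_k$ is asymptotic to $c_k$ if $\iota=0$ and to $c_k/2$ if $\iota=1$. Since $f_k-f_{k+1}\ge\ell_kc_k$ and $\delta<1$, Lemma 3.1 applies for large $k_0$. After composition with $\Phi$, the sequence is a run of M1 with its standard initial direction.

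*Properties (i) and (ii).* If $\iota=1$, then $S_k\sim2\Gamma_k\omega_k$, and (2.3) gives

$$-g_{k+1}^Td_{k+1}=2\ell_kq_k^2/S_k\sim\ell_k\Gamma_k\omega_k\sim CG_{k+1}^{r+1}.$$

If $\iota=0$, then $h_k=g_{k+1}$ and $\theta_{k+1}\ge1/(L+CG_k^r)$, so (1.5) holds. On $[u_k,u_{k+1})$ we have

$$\rho_k'\le-\sin\omega_k+\frac{\omega_k}{2}<0,\qquad\rho_{k+1}=\Gamma_{k+1}+\frac{\omega_{k+1}}{4\ell_{k+1}}(u-u_{k+1})^2,$$

and, by (3.4),

$$\rho_k-\rho_{k+1}\ge\Gamma_k-\Gamma_{k+1}-\big(\tfrac54+o(1)\big)\ell_kc_k/\Gamma_k>0.$$

Hence $\rho>0$ and $\rho'<0$ on this interval. For $n\ge3$, the function $f$ therefore decreases strictly along the step, and (3.5) shows that $x_{k+1}$ is a strict local minimizer on the ray. The map $\Phi$ preserves both properties on the first step. ∎

Taking $\beta=1/\nu$ shows that every sublinear order in Theorem 2.2 is attained. Property (i) shows that the exponent in Theorem 2.1 is attained for $r\ge1$, and that (1.5) can fail for every $r>1$. Taking $\beta>\max\{2,1/\nu\}$ shows that a bounded level set changes none of the thresholds.

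**Remark 3.1.** The strong Wolfe example is also a run of the full BFGS method with the vectors (1.3) and the identity as initial matrix. Its directions stay in the plane of the gradients and are descent directions. They satisfy $d_{k+1}^Tw_k=-g_{k+1}^Ts_k=0$, which determines the same search rays.

For large $r$, the slowest runs above are unbounded. A different mechanism gives slow convergence under the bounded level set assumption of [2], even for a $C^\infty$ function. The iterates alternate between two nearly opposite points, on a line that turns slowly about an inflection point of the valley.

**Theorem 3.2.** *Let $r>4/3$. There is a function $f\in C^\infty(\mathbb R^2)$, equal to $\frac12(v-u^3)^2$ near the origin, and a run of M1 under the Wolfe conditions such that Assumptions B1 and B2 hold, $\mathcal L$ is bounded, $x_k\to0$, and*

$$\|g_k\|\asymp(k+1)^{-3/(3r-4)}.$$

*Proof.* Start with $f=\frac12E(u,v-u^3)^2$. The set $\{f\le1/2\}$ is bounded and (2.1) holds on it. In the unit disc, $f=R^2/2$ with $R=v-u^3$, so $f$ is invariant there under $x\mapsto-x$.

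Consider a point $x=(u,v)$ with $u<0$, together with a unit search direction $e$ that is a positive multiple of $(1,3a^2)$, where $a>0$. Write the search line as $v=\kappa+3a^2u$, and put

$$G=2a^3,\qquad\Omega=2^rCa^{3r-2},\qquad X=\frac{3(a^2-u^2)}{\Omega},\qquad Y=-\frac{\kappa}{a\Omega}.$$

Since $r>4/3$, we have $\Omega=o(a^2)$ as $a\to0$. Let $\varepsilon_0=(1-\delta)/8$, and call the pair $(x,e)$ *balanced* if

$$|X-\tfrac12|\le\varepsilon_0,\qquad|X-Y|\le\varepsilon_0.$$

We show that, for small $a$, a balanced pair admits a Wolfe step after which the reflected pair is balanced. All estimates below are uniform over balanced pairs.

For $Z\in[1,2]$, let $x_+$ be the point of the line whose first coordinate $u_+>0$ satisfies $3(a^2-u_+^2)=Z\Omega$. Along the line, $R=\kappa+3a^2u-u^3$ is stationary at $\pm a$. The first coordinates of $x$ and $x_+$ are within $O(\Omega/a)$ of $-a$ and $a$. Hence

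$$R(x)=-G+\kappa+o(a\Omega),\qquad R(x_+)=G+\kappa+o(a\Omega).$$

For the step from $x$ to $x_+$, it follows that

$$\ell\sim2a,\quad c\sim GX\Omega,\quad q\sim GZ\Omega,\quad C\|\nabla f(x)\|^r\ell\sim G\Omega,\quad f(x)-f(x_+)\sim2aGY\Omega.$$

Since $Y-\delta X\ge2\varepsilon_0$ and $q>0$, each of these steps satisfies (1.2).

Let $e^\perp$ be the upward normal to $e$. The quantities in (3.1) satisfy

$$\lambda\sim\frac{2}{(1+X+Z)\Omega},\qquad\frac zG=\frac{1+X-Z}{1+X+Z}+o(1).$$

Put $W=(1+X+Y)/2$. We choose $Z$ so that the next line has slope

$$3a_+^2=3a^2-W\Omega. \tag{3.7}$$

This line is parallel to $e-\xi e^\perp$, where $\xi\sim W\Omega$. By (3.1), the required equation is

$$F(Z):=z(1-\xi\lambda)+\xi q=0.$$

The function $F$ is continuous, and

$$1-\xi\lambda=\frac{Z-Y}{1+X+Z}+o(1),\qquad\frac{F(Z)}G=\frac{(1+X-Z)(Z-Y)}{(1+X+Z)^2}+o(1).$$

Since $3/8\le X\le5/8$ and $Y\le3/4$, we have $F(1)>0>F(2)$, and there is a root $Z=1+X+o(1)$. At this root $z=-\xi q/(1-\xi\lambda)<0$. So $\lambda z-q<0$, and the new direction is a positive multiple of $-(1,3a_+^2)$.

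The new line has intercept $\kappa+W\Omega u_+$, and $a_+\sim a$. After reflection, the new pair has parameters

$$X_+=Z-W+o(1),\qquad Y_+=W-Y+o(1).$$

Both equal $(1+X-Y)/2+o(1)$, so this pair is balanced when $a$ is small.

The step can therefore be repeated indefinitely. Since $1/2\le W\le3/2$, equation (3.7) gives

$$a_{k+1}^{-(3r-4)}-a_k^{-(3r-4)}\asymp1.$$

Thus $x_k\to0$ and $G_k\sim2a_k^3\asymp k^{-3/(3r-4)}$.

It remains to start the run. Take a pair $(x_1,e_1)$ with $X=Y=1/2$ and small $a$. Let $e_0$ be the unit vector along $(1,3u_1^2)$, which is orthogonal to $g_1$. Then $e_1$ is a positive multiple of $\lambda e_0-g_1/G_1$ with $\lambda\sim2/\Omega$.

Let $x_0$ be the point of $x_1+\mathbb Re_0$ with first coordinate $-1/2$. As $a\to0$, we have $f(x_0)\to1/128$ and $\nabla f(x_0)^Te_0\to-3/32$, while $f(x_1)$ and $G_1/\lambda$ tend to zero. Lemma 3.1, with $q=0$ and $e^\perp=g_1/G_1$, completes the construction. ∎

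All gradients in these runs can be made smaller than one in norm. The examples with $r=3$ therefore also apply to the rule of [2, 15] that switches between $r=1$ and $r=3$.

## 4 Conclusions and future work

For PL functions with Lipschitz gradient and Hessian, the sufficient descent result of [2] has been extended to $r\le1$, and it has been shown to fail for every larger $r$ under the Wolfe conditions. On this class, linear convergence is guaranteed exactly for $r<1$ under the Wolfe conditions, and exactly for $r\le1$ under the strong Wolfe conditions. For the value $r=3$ used in [2], the exact worst-case orders are $k^{-2/9}$ and $k^{-1/2}$, respectively. The order $k^{-3/5}$ occurs under the Wolfe conditions on a $C^\infty$ function with a bounded level set.

The exact worst-case order for a single function with a bounded level set has not been determined for all $r$. Theorems 2.2 and 3.1 settle it under the strong Wolfe conditions for $1<r<3/2$, and up to an arbitrarily small loss in the exponent under the Wolfe conditions for $r=1$. Closing the remaining gap is left for future work.
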